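# SOUND ESTIMATORS FOR DEBATE VIA PERTURBED CHALLENGE TALLIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In prover–estimator debate, one player decomposes a claim and the other forecasts the answers to the pieces. Springer & van Wijland (2026) showed that a sound estimator against a fixed admissible prover can be compiled in polynomial time, given approximate linear optimization over one level set of each gate. Their proof runs online gradient descent on a lifted polytope, with an inner Frank–Wolfe loop for every projection. We give a simpler proof under the same hypotheses. Our estimator rehearses the current round against the prover, keeps an integer tally of its challenges, and forecasts by following the perturbed leader of that tally. Integer costs make the approximate optimizer exact, and the analysis needs no lifted polytope, no projection, and no separate argument for the root. At width $w$, reports have at most $w+1$ atoms. The width dependence per report falls from $w^2$ to $w$ for prover queries, and from $w^2$ to $w\log w$ for optimizer calls.

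## 1 INTRODUCTION

A judge who cannot read an entire argument may still be able to check one step of it. Recursive debate (Irving et al., 2018) relies on two competing players to find a step worth checking. It breaks down when the defender can hide an error that the opponent has no time to locate (Barnes, 2020).

**Forecasts in place of search.** In the protocol of Brown-Cohen et al. (2026), the opponent only assigns probabilities to the subclaims. The prover must then name a subclaim and say in which direction its probability is wrong. That paper proves that sound estimators exist, using the true answers to the subclaims. The Constructive Soundness theorem of Springer & van Wijland (2026, Theorem 4.2) gives conditions under which one can be computed without those answers. The theorem also appears in Anonymous (2026), whose numbering and explicit resource bounds we use for comparison.

The reason true answers can be dispensed with is familiar from randomized calibration (Foster & Vohra, 1998).

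**Example 1.1 (One subclaim).** *Let the hidden answer be $v\in\{0,1\}$ and the forecast be $a$. Suppose the prover says "too low" when $a<1/2$, gaining $v-a$, and otherwise says "too high", gaining $a-v$. Every fixed forecast concedes at least $1/2$ for some $v$. A fair coin between $1/2-\varepsilon$ and $1/2$ concedes only $\varepsilon/2$ for both values of $v$. An estimator can find such a pair in private, by raising its forecast after each "too low" and lowering it after each "too high".*

With several subclaims, the forecast must also respect the gate that combines them. The known proof enforces this by repeated approximate projection, which is its most technical part.

### 1.1 Our Contributions: the Counting Question

> Is it enough to count the prover's challenges and hand the counts to the optimizer?

It is, once uniform noise is added to the counts.

1. **A Simpler Proof.** A single rehearsal lemma covers every round, including the root. It implies the full Constructive Soundness theorem. The only outside facts used are Hoeffding's inequality and polynomial-time Gaussian elimination.
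2. **Smaller Query Bounds.** The estimator has better bounds on its calls to both the prover and the optimizer, at the price of a longer hardwired seed (Table 1).

## 2 RELATED WORK

**Prover–estimator debate.** The game and the cancellation of errors between levels come from Brown-Cohen et al. (2026). The hypotheses and the theorem are those of Springer & van Wijland (2026). We keep four of their devices and prove what we need about each:

- comparing a level-set optimum with an unconstrained one;
- sparsifying a report by Carathéodory elimination and rounding;
- publishing a random iterate;
- selecting a seed by simulated scores.

We replace their signed body, projection routine, and online bound (Lemmas B.3, B.6, and B.7), and we do not need their separate root analysis (Lemma C.2). Li et al. (2026) obtain a simple analysis of a different debate protocol, which has no estimator.

**Perturbed leaders.** Following the perturbed leader is due to Hannan (1957) and Kalai & Vempala (2005). Steps 1 and 2 of our Lemma A.3 are the latter's be-the-leader and overlapping-cubes arguments, carried out on a grid. Hazan & Minasyan (2020) average independently perturbed leaders as an alternative to Frank–Wolfe methods, and theirs is the closest algorithm to ours. Perturbed leaders can tolerate additive optimization error (Ben-Tal et al., 2015). We avoid that error through the classical observation that an approximation scheme is exact on small integer inputs (Garey & Johnson, 1978). Our contribution is the reduction from a debate round to this integer setting. We do not claim a new online learning method.

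**Expected variational inequalities.** Our local guarantee has the form of an expected variational inequality (Zhang et al., 2025). Such inequalities are solved by a uniformly random iterate of a no-regret algorithm, a reduction that Farina & Perdomo (2026) use for outcome-indistinguishable forecasting. We prove the case we need directly.

*Table 1: Comparison of the two proofs. Costs are per internal report, and $K=\Theta(S/\eta)$ is defined in Section 4.*

| | Previous proof | This proof |
|---|---|---|
| State | Point of a lifted polytope, with a convex representation | Integer vector |
| Update | Gradient step, then iterative approximate projection | Change one coordinate by at most 1 |
| Optimizer error | Tracked through the projection | None |
| Root | Separate update and lemma | One-child round |
| Prover queries | $O(w^2K^2)$ | $O(wK^2)$ |
| Optimizer calls | $O(w^2K^4)$ | $O(wK^4\log 2w)$ |
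| Atoms | At most $w+2$ | At most $\min\{w+1,\,O(K^2\log 2w)\}$ |
| Seed length per level | Logarithmic | Polynomial |

## 3 MODEL & PROBLEM FORMULATION

We restate the model of Springer & van Wijland (2026).

### 3.1 Instances & Reports

An instance specifies a Boolean language $L$, an input distribution $\mu$, a depth $d\ge1$, a width $w\ge1$, a rational discount $r=1/\rho\in(0,1]$, a polynomial-time decomposition machine, and a Boolean terminal oracle. The input $x$ is the level-$d$ query. A *refinement* of a level-$k$ query is a list of $w$ queries of level $k-1$, its children. The decomposition machine turns a refinement into a *gate* $M:\{0,1\}^w\to\{0,1\}$.

A *report* at the public precision $b$ is a distribution whose probabilities are multiples of $2^{-b}$, written as a sorted list of atoms and weights. Any report on $\{0,1\}^w$ with at most $w+2$ atoms is legal in an internal round. Any report on $\{0,1\}$ is legal at the root, where it is communicated by its mean. A report can be sampled exactly with $b$ fair bits, and its marginals can be computed exactly.

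For a distribution $\pi$ and a function $f$, write
$$m(\pi):=\mathbb E_{Z\sim\pi}Z,\qquad f(\pi):=\mathbb E_{Z\sim\pi}f(Z).$$

### 3.2 Game Interaction

**Definition 3.1 (Debate).** A prover $A$ and an estimator $B$ play as follows on input $x$.

(i) *Initialization.* The prover claims a bit $A(x)$. The estimator gives a report $\pi^{d+1}$ on $\{0,1\}$, and the verifier publicly draws $Z^{d+1}\sim\pi^{d+1}$. The prover earns $R_{d+1}=r^{d+1}\mathbf 1\{Z^{d+1}=A(x)\}$. Set $q_d=x$ and $a_d=m(\pi^{d+1})$.

(ii) *Rounds $k=d,\dots,1$.* The prover gives a sign $\alpha_k\in\{-1,0,1\}$ and a refinement of $q_k$, with gate $M_k$. The estimator reports $\pi^k$, and the verifier publicly draws $Z^k\sim\pi^k$. The prover earns
$$R_k=r^k\alpha_k\big(M_k(Z^k)-a_k\big).$$
It then picks $J_k\in[w]$. The query $q_{k-1}$ is child $J_k$, and $a_{k-1}=m_{J_k}(\pi^k)$.

(iii) *Terminal round.* The prover gives a sign $\alpha_0\in\{-1,0,1\}$. The terminal oracle is then applied to the proof bits named by $q_0$, which $A$ supplies without seeing the transcript. If it returns $o$, the prover earns $R_0=\alpha_0(o-a_0)$.

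The score is $R^{A,B}(x):=\sum_{k=0}^{d+1}R_k$. With $S:=\sum_{k=0}^d r^k$ and $H:=S+r^{d+1}$, we have $|R^{A,B}(x)|\le H\le d+2$.

The prover is a fixed, legal, deterministic function of the public transcript. It can read each report in full, but it does not see the estimator's program or coins.

### 3.3 Semantic & Computational Assumptions

**Assumption 3.2 (Reference semantics).** Each legal query $q$ has a reference answer $g(x,q)\in\{0,1\}$ depending only on $x$ and $q$, and $g(x,x)=L(x)$.

Write $g_k:=g(x,q_k)$. For $1\le k\le d$, let $v_k\in\{0,1\}^w$ list the reference answers of the children submitted in round $k$.

**Assumption 3.3 (Signed admissibility).** On all legal transcripts consistent with $A$,
$$\alpha_k\big(M_k(v_k)-g_k\big)\le0\quad(1\le k\le d),\qquad \alpha_0(o-g_0)\le0.$$

**Assumption 3.4 (Signed level-set optimization).** For a legal history ending in a sign $\alpha\ne0$ and a gate $M$, let
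$$F:=\{z\in\{0,1\}^w: M(z)=(1-\alpha)/2\}.$$
A deterministic *optimizer* takes the history, a rational vector $u$ with $\|u\|_1\le1$, and $\varepsilon\in(0,1]$. It decides whether $F$ is empty. If $F$ is nonempty, it finds a point of $F$ minimizing $u\cdot z$ over $F$ to within $\varepsilon$. Its time is polynomial in the input length and $1/\varepsilon$.

**Assumption 3.5 (Access).** Queries and transcripts have polynomial length, and the bits named by a terminal query can be listed in polynomial time. The compiler can sample from $\mu$, simulate complete debates and see their scores, and evaluate $A$ on legal histories of its choice. It has no access to $g$ or $L$. All calls count toward running time.

## 4 MAIN RESULTS

### 4.1 Constructive Soundness

Given $\eta\in(0,1]$, let $K$ be the least power of two with $K\ge12S/\eta$. Let $b$ be any precision with $2^b\ge wK$. Thus $b=O(\log(2wS/\eta))$ suffices, and the precision used in the previous proof is also allowed.

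**Theorem 4.1 (Constructive Soundness).** *Suppose Assumptions 3.2–3.5 hold. For rational $\eta\in(0,1]$ and $\beta\in(0,1)$, a randomized compiler produces a deterministic estimator $B$ such that, with probability at least $1-\beta$,*
$$\mathbb E_{x\sim\mu}\big[R^{A,B}(x)\big]\le r^{d+1}\Pr_{x\sim\mu}[A(x)=L(x)]+\eta .$$
*The expectation includes the verifier's draws. Moreover:*

1. *Compiling and evaluating $B$ take time polynomial in the encoding lengths, the interface costs, $w$, $d$, $b$, $1/\eta$, and $\log(1/\beta)$. The only oracle $B$ uses is $A$.*
2. *Each internal report is dyadic and has at most $\min\{w+1,\,O(K^2\log2w)\}$ atoms.*
3. *Each report uses $O(wK^2)$ calls to $A$ and $O(wK^4\log 2w)$ optimizer calls of accuracy $\Theta(1/(wK^2))$.*

As in the previous proof, the intermediate randomized estimator satisfies the bound separately for every input (Proposition B.1).

### 4.2 Threshold Gates

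The threshold instantiation of Springer & van Wijland (2026, Theorem 4.3) now follows without cost scaling.

**Corollary 4.2.** *Assumption 3.4 may be dropped if every legal gate has the form $\mathbf 1\{\sum_i\lambda_iz_i\ge\tau\}$, with binary-encoded integers $\lambda_i,\tau$ computable from the history in polynomial time.*

## 5 PROOF ARCHITECTURE & TECHNICAL OVERVIEW

### 5.1 One Round

After a report $\pi$ and a draw $Z$, the prover collects an immediate reward $f(Z)$, suitably scaled. It then names a child $J$ and a new sign $\alpha'$. Encode this challenge as the vector $\chi=\alpha'e_J$, where $e_J$ is a coordinate vector. If $v$ lists the hidden answers, the challenge is worth $\chi\cdot(v-m(\pi))$. We want a random report for which
$$\mathbb E\big[f(Z)+\chi\cdot(v-m(\pi))\big]\le f(v)+O(1/K)\qquad\text{for every }v .$$
Since this holds for every $v$, the estimator need not know the true one.

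The inequality is a regret bound for the losses $f(z)-\chi\cdot z$. After $t$ rehearsals, these losses sum to $tf(z)-c\cdot z$, where $c$ is the integer tally of challenges. One optimizer call minimizes such a function exactly, and following the perturbed leader needs nothing more. Appendix A proves the inequality.

### 5.2 The Whole Debate

The worth of a challenge at one level is the allowance available at the next, so the one-round inequalities telescope. Initialization is a round with a single child, namely $x$. The compiler finishes by testing several random seeds and keeping the one with the lowest simulated score. Appendix B gives both steps.

## 6 DISCUSSION & IMPLICATIONS

The proof uses the optimization hypothesis only for exact optimization with polynomially bounded integer costs. Any pseudo-polynomial algorithm for the level set $F$ can therefore be used directly. The proof also shows that, at fixed depth and slack, $O(\log 2w)$ atoms per report suffice, because each challenge concerns a single marginal.

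The scope of the theorem is unchanged: it answers one fixed, admissible, resettable prover. We do not revisit the completeness and total-search hardness results of Springer & van Wijland (2026).

## 7 AI USE DISCLOSURE

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A REHEARSING ONE ROUND

### A.1 Conventions

We use Hoeffding's (1963) inequality in the following form. The mean of $n$ independent variables, each confined to an interval of length $D$, differs from its expectation by more than $\varepsilon$ with probability at most $2\exp(-2n\varepsilon^2/D^2)$.

Let $T$ be the least power of two with $T\ge wK^2$, and put $N:=K^2\lceil\log_2 2w\rceil$.

Fix a history, consistent with $A$, at which the estimator must move. It determines a dimension $p\le w$, a function $f$ on $\{0,1\}^p$, and a *challenge map* $\chi$:

| Move | $p$ | $f(z)$ | $\chi(\pi,z)$ |
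|---|---|---|---|
| Round $k\le d$ | $w$ | $r\alpha_k(M_k(z)-a_k)$ | $\alpha_{k-1}e_{J_k}$ |
| Initialization, $k=d+1$ | $1$ | $r\,\mathbf 1\{z=A(x)\}$ | $\alpha_d$ |

The last column refers to the child and next sign that $A$ would choose after the legal report $\pi$ and the draw $z\in\operatorname{supp}\pi$. Computing it takes at most two calls to $A$ and involves no later estimator move. In both rows,
$$\max f-\min f\le1,\qquad \chi(\pi,z)\in\mathcal X:=\{0,\pm e_1,\dots,\pm e_p\}.$$
Call a function $\ell(z)=f(z)-y\cdot z$ with $y\in\mathcal X$ a *loss*. Every loss satisfies $\max\ell-\min\ell\le2$. Hence moving probability mass $\theta$ within a distribution $\pi$ changes $\ell(\pi)$ by at most $2\theta$.

### A.2 Two subroutines

**Lemma A.1 (Exact leaders).** *For $t\in[T]$ and $c\in\mathbb Z^p$ with $\|c\|_1\le2T$, an exact minimizer $\operatorname{lead}_t(c)$ of $tf(z)-c\cdot z$ over $\{0,1\}^p$ can be computed deterministically in polynomial time, with at most one optimizer call.*

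*Proof.* At initialization, try both points. Otherwise define $z'$ by $z'_i=\mathbf 1\{c_i>0\}$, so that $z'$ minimizes $-c\cdot z$ on the cube. If the sign is zero or the optimizer finds $F$ empty, then $f$ is constant and we return $z'$.

In the remaining case, the optimizer with costs $-c/(2T)$ and accuracy $1/(4T)$ gives a point $z''\in F$ minimizing $-c\cdot z$ over $F$ to within $1/2$. These values are integers, so $z''$ is an exact minimizer over $F$. The function $f$ equals its minimum on $F$ and its maximum off $F$. So no point of $F$ beats $z''$, and no point outside $F$ beats $z'$. Return the better of the two. ∎

**Lemma A.2 (Legal reports).** *From the empirical distribution $P$ of $N$ points of $\{0,1\}^p$, one can compute deterministically in polynomial time a report $\pi$ with at most $\min\{p+1,N\}$ atoms such that $\ell(\pi)\le\ell(P)+2/K$ for every loss $\ell$.*

*Proof.* While there are more than $p+1$ atoms, take $p+2$ of them. Gaussian elimination gives a nonzero integer vector $h$ on these atoms with $\sum_z h_z=0$ and $\sum_z h_zz=0$. Choose its sign so that $\sum_z h_zf(z)\ge0$. Subtract from the weights the largest multiple of $h$ that keeps them nonnegative. This removes an atom, preserves the marginals, and does not increase the mean of $f$, so it increases no loss.

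The vector $h$ depends only on Boolean data and has $\operatorname{poly}(p)$ bits. Each of the at most $N$ steps multiplies the common denominator of the weights by one entry of $h$, so all numbers have polynomial length.

Finally, round all weights but one down to multiples of $2^{-b}$, and give the surplus to the remaining atom. This moves mass at most $p2^{-b}\le1/K$. ∎

### A.3 The rehearsal lemma

Let $\Xi:=\{0,\dots,K-1\}^p$.

> **Procedure REHEARSE.** Set $c_0=0$. For $t=1,\dots,T$:
>
> 1. Draw $N$ independent uniform points $\xi\in\Xi$. Let $\widehat P_t$ be the empirical distribution of the $N$ leaders $\operatorname{lead}_t(c_{t-1}+\xi)$.
> 2. Turn $\widehat P_t$ into a report $\pi_t$ by Lemma A.2.
> 3. Draw $Z_t\sim\pi_t$, obtain $\chi_t=\chi(\pi_t,Z_t)$ from the prover, and set $c_t=c_{t-1}+\chi_t$.
>
> Output $\pi_I$, where $I\in[T]$ is uniform and independent.

Every rehearsal starts from the same fixed history. For $\xi\in\Xi$ and $0\le t\le T$, we have $\|c_t+\xi\|_1\le T+wK\le2T$, so Lemma A.1 applies throughout.

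**Lemma A.3 (Rehearsal).** *Let $\pi$ be the output of REHEARSE and let $Z\sim\pi$ be a fresh draw. For every $v\in\{0,1\}^p$,*
$$\mathbb E\big[f(Z)+\chi(\pi,Z)\cdot(v-m(\pi))\big]\le f(v)+6/K .$$

*Proof.* Put $\ell_t(z):=f(z)-\chi_t\cdot z$. The pair $(\pi,Z)$ has the same law as $(\pi_I,Z_I)$, and $\mathbb Ef(Z_t)=\mathbb Ef(\pi_t)$. The claim is therefore equivalent to
$$\mathbb E\sum_{t=1}^T\big(\ell_t(\pi_t)-\ell_t(v)\big)\le6T/K. \tag{1}$$
With the tallies held fixed and $\xi$ uniform on $\Xi$, let $P_t$ be the law of $\operatorname{lead}_t(c_{t-1}+\xi)$, and let $P_t^+$ be the law of $\operatorname{lead}_t(c_t+\xi)$. We pass from $v$ to $P_t^+$, then to $P_t$, then to $\widehat P_t$. The first two steps hold for every realized sequence of challenges.

*Step 1: the leader that knows the current challenge.* Fix $\xi\in\Xi$ and set
$$W_t:=\min_z\big(tf(z)-(c_t+\xi)\cdot z\big)=\min_z\Big(\sum_{s\le t}\ell_s(z)-\xi\cdot z\Big).$$
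Evaluating at the minimizer and splitting off the term $s=t$ gives
$$W_t\ge W_{t-1}+\ell_t\big(\operatorname{lead}_t(c_t+\xi)\big).$$
Also $W_0\ge-wK\ge-T/K$ and $W_T\le\sum_t\ell_t(v)$. Summing over $t$ and averaging over $\xi$ yields
$$\sum_t\ell_t(P_t^+)\le\sum_t\ell_t(v)+T/K. \tag{2}$$

*Step 2: one challenge changes little.* The boxes $c_{t-1}+\Xi$ and $c_t+\Xi$ coincide or differ by a unit shift in one coordinate. They share at least a $1-1/K$ fraction of their points. Thus $P_t$ is obtained from $P_t^+$ by moving mass at most $1/K$, and
$$\ell_t(P_t)\le\ell_t(P_t^+)+2/K. \tag{3}$$

*Step 3: sampling.* The challenge $\chi_t$ may depend on the sampled leaders, so we control all marginals at once. Put $\Delta_t:=\|m(\widehat P_t)-m(P_t)\|_\infty$. Whatever $\chi_t$ is,
$$\ell_t(\widehat P_t)-\ell_t(P_t)\le f(\widehat P_t)-f(P_t)+\Delta_t .$$
Given the earlier rehearsals, the $N$ leaders are independent draws from $P_t$. So $f(\widehat P_t)-f(P_t)$ has mean zero. Hoeffding's inequality and a union bound over the coordinates give
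$$\mathbb E\Delta_t^2\le\int_0^\infty\min\{1,\,2we^{-2Nu}\}\,du=\frac{1+\ln 2w}{2N}\le\frac1{K^2}.$$
Hence $\mathbb E\Delta_t\le1/K$, and
$$\mathbb E\,\ell_t(\widehat P_t)\le\mathbb E\,\ell_t(P_t)+1/K. \tag{4}$$

Lemma A.2 holds for all losses simultaneously, so $\ell_t(\pi_t)\le\ell_t(\widehat P_t)+2/K$. Together with (2), (3), and (4), this proves (1). ∎

## B THE COMPILER AND ITS PROOF

### B.1 Summing over the levels

Let $B_{\mathrm{rand}}$ run REHEARSE at each of its $d+1$ moves, with independent coins for each level.

**Proposition B.1 (Pointwise soundness).** *For every input $x$,*
$$\mathbb E\big[R^{A,B_{\mathrm{rand}}}(x)\big]\le r^{d+1}\mathbf 1\{A(x)=L(x)\}+\eta/2 .$$

*Proof.* Put $v_{d+1}:=L(x)=g_d$, and define
$$U_k:=r^k\alpha_k(g_k-a_k)\quad(0\le k\le d),\qquad U_{d+1}:=r^{d+1}\mathbf 1\{A(x)=L(x)\}.$$
Fix $1\le k\le d+1$ and condition on the history before the report $\pi^k$. This fixes $f$, $\chi$, and $v_k$, and leaves the level-$k$ coins uniform. By the rules of the game and Assumption 3.2,
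$$R_k=r^{k-1}f(Z^k),\qquad U_{k-1}=r^{k-1}\chi(\pi^k,Z^k)\cdot\big(v_k-m(\pi^k)\big).$$
Also $r^{k-1}f(v_k)\le U_k$. This is Assumption 3.3 when $k\le d$, and it is an equality when $k=d+1$. Applying Lemma A.3 with $v=v_k$ and averaging over the history gives
$$\mathbb E R_k\le\mathbb EU_k-\mathbb EU_{k-1}+6r^{k-1}/K .$$
At the terminal round, Assumption 3.3 gives $R_0\le U_0$. Summing over all levels bounds the expected score by $U_{d+1}+6S/K\le U_{d+1}+\eta/2$. ∎

### B.2 Choosing the seed

*Proof of Theorem 4.1.* Since $K$ and $T$ are powers of two and reports are dyadic, $B_{\mathrm{rand}}$ uses a fixed polynomial number of fair bits, in one block per level. Hardwiring a value $\sigma$ of these bits gives a deterministic estimator $B_\sigma$. Let $G(\sigma)\in[-H,H]$ be its expected score over $x\sim\mu$ and the verifier's draws. By Proposition B.1,
$$\bar G:=\mathbb E_\sigma G(\sigma)\le r^{d+1}\Pr_{x\sim\mu}[A(x)=L(x)]+\eta/2 .$$
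Put $\varepsilon:=\eta/6$. Markov's inequality for $G+H\ge0$ gives
$$\Pr_\sigma\big[G(\sigma)>\bar G+\varepsilon\big]\le\frac{\bar G+H}{\bar G+H+\varepsilon}\le1-\frac{\varepsilon}{3H}.$$

The compiler draws $n_1$ independent seeds, simulates $n_2$ independent debates with each, and keeps the seed with the lowest average score. Here $n_1$ and $n_2$ are integers within a constant factor of the lower bounds
$$n_1\ge\frac{3H}{\varepsilon}\ln\frac2\beta,\qquad n_2\ge\frac{2H^2}{\varepsilon^2}\ln\frac{4n_1}\beta .$$
Except with probability $\beta/2$, some drawn seed has $G\le\bar G+\varepsilon$. By Hoeffding's inequality and a union bound, all $n_1$ averages are within $\varepsilon$ of their expectations, except with probability $\beta/2$. When both events hold, the chosen seed has $G\le\bar G+3\varepsilon=\bar G+\eta/2$. This is the claimed score bound.

It remains to count resources. One report uses at most $2T=O(wK^2)$ calls to $A$, at most $TN=O(wK^4\log2w)$ optimizer calls of accuracy $1/(4T)$, and $T$ applications of Lemma A.2. That lemma also gives the dyadic form and the bound on atoms. Rehearsals stop at the prover's next sign, so the estimator never calls itself. Evaluation is therefore polynomial-time, and so are the compiler's $n_1n_2$ simulations. No step queries $g$ or $L$, and $B_\sigma$ queries only $A$, whose circuit can be inlined if it is given. To define $B_\sigma$ on all inputs, let it first replay $A$ along the supplied history and report the point mass at zero if the history is malformed or inconsistent with $A$. ∎

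### B.3 Threshold gates

*Proof of Corollary 4.2.* Assumption 3.4 was used only in Lemma A.1. There it served to test whether $F$ is empty, and to maximize $c\cdot z$ over $F$ for an integer vector with $\|c\|_1\le2T$.

For $0\le j\le w$ and each integer $s\in[-2T,2T]$, consider the Boolean prefixes with $\sum_{i\le j}c_iz_i=s$. If there are any, record the least and greatest value of $\sum_{i\le j}\lambda_iz_i$ among them. Row $0$ holds only the value $0$ at $s=0$. Row $j$ follows from row $j-1$ by trying both values of $z_j$, so the table takes $O(wT)$ operations on integers of polynomial length.

Some $z$ with $c\cdot z=s$ has gate value one exactly when the greatest value recorded at $(w,s)$ is at least $\tau$. Some such $z$ has gate value zero exactly when the least is below $\tau$. Take the largest $s$ that admits the required gate value, and trace back through the table to recover $z$. If there is no such $s$, then $F$ is empty. ∎
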